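# Do Local Times Need Symmetry to Follow a Gaussian Field? Analyzing State Clocks in Non-Reversible Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric Markov process has jointly continuous local times exactly when an associated Gaussian process is continuous. Without symmetry, the Gaussian condition is known to be sufficient, and finding a necessary and sufficient condition has been an open problem. We prove that the Gaussian condition is also necessary, for every Borel right process with positive, continuous potential kernel. We also determine, up to constants, the blanket time of every finite irreducible continuous-time Markov chain. This removes reversibility from the blanket time theorem of Ding, Lee and Peres. The proof adapts a decomposition used by Hu, Ma and Eun for distributed SGD. Each state acts as an agent with a private clock, and the martingale from the Poisson equation splits into a sum of independent agents and a consensus error. No isomorphism theorem is used.

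## 1 Introduction

The local time $\ell^y_t$ measures how long a Markov process has spent at the point $y$ by time $t$. A classical problem asks when $(t,y)\mapsto\ell^y_t$ is continuous. If $u$ is the 1-potential kernel, the natural squared distance is

$$\kappa(x,y)=u(x,x)+u(y,y)-u(x,y)-u(y,x).\tag{1}$$

The candidate criterion is the continuity of a Gaussian process with increment variance $\kappa$.

**Symmetric vs Non-Symmetric Processes:** Barlow and Hawkes [1, 2] solved the problem for Lévy processes, and Marcus and Rosen [15] solved it for symmetric processes. Eisenbaum and Kaspi [7] state the general problem as open. They obtain the Gaussian process from a central limit theorem (CLT) and prove sufficiency. Later work on permanental processes gives another sufficient condition [17] and Sudakov-type conditions for unboundedness [18]. To our knowledge, no matching necessary condition has been proved.

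**Finite Chains and Blanket Times:** The blanket time [24] is the time a chain needs to give every state a fixed fraction of its stationary share. Building on [10], Ding, Lee and Peres [5] showed that the blanket and cover times of a reversible chain have the order of the squared expected maximum of a normalized Gaussian free field. Ding [4] obtained sharp cover time asymptotics for bounded-degree graphs and trees.

*Table 1: Gaussian criteria for local times.*

| Reference | Processes | Continuity: sufficient | Continuity: necessary | Order of blanket time |
|---|---|---|---|---|
| [1, 2] | Lévy | ✓ | ✓ | N/A |
| [15] | Symmetric | ✓ | ✓ | N/A |
| [7, 17] | Non-symmetric | ✓ | × | N/A |
| [5] | Finite, reversible | N/A | N/A | ✓ |
| This paper | Non-symmetric | ✓ | ✓ | ✓ |

**Limitations of Isomorphism Theorems:** The lower bounds in [5, 15] compare local times with squares of Gaussian fields. Without symmetry, the corresponding identities involve permanental fields, to which the majorizing measure theorem does not apply. The CLT alone is also insufficient, because the time at which it becomes accurate depends on the set of states being observed.

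**Rationale for an Agent-Wise Decomposition:** Hu, Ma and Eun [9] study distributed SGD with Markovian sampling. They apply the Poisson equation and separate the agents' disagreement from their sampling noise. The limiting covariance then becomes a sum with one term per agent, and reversibility plays no role.

We apply this idea inside a single chain. The agents are the states, their local variables are their local times, and consensus means that all local times agree. In [9] the consensus error is asymptotically negligible. Here it need not be small. However, when the slowest agent reaches a given level, this error has conditional mean zero, so Jensen's inequality removes it.

**Our Contributions:**

- We show that the lag of the slowest clock controls the expected maximum of the CLT field, with constants independent of the chain (Theorem 3.2).
- We prove that the Gaussian criterion for continuity of local times is necessary and sufficient without symmetry (Theorem 3.3).
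- We determine the order of the blanket time of every finite irreducible continuous-time chain (Theorem 3.4).

## 2 Preliminaries

**Basic Notations:** The letters $C,c$ denote positive universal constants. Let $X$ be an irreducible continuous-time chain on a finite set $V$, $|V|\ge2$, with generator $Q=[q(x,y)]$ and stationary law $\pi$. For an ordered pair $e=(x,y)$ of distinct states, put $w_e=\pi_xq(x,y)$. The *clock* of state $v$ is

$$L_v(t)=\pi_v^{-1}\int_0^t\mathbf 1\{X_r=v\}\,dr,\qquad\text{so that}\qquad \sum_v\pi_vL_v(t)=t.$$

Let $T_v$ be the hitting time of $v$, $h_v(x)=\mathbb E_xT_v$, and $t_{\rm hit}=\max_{x,v}h_v(x)$. The commute time is $\kappa(v,v')=h_v(v')+h_{v'}(v)$. Lemma E.1 shows that this notation agrees with (1). The metric $d=\sqrt\kappa$ has diameter $\Delta$, and $\Delta^2\le2t_{\rm hit}$.

**Asymptotic Covariance Matrix:** First-step analysis and $\pi Q=0$ give the Poisson equation $Qh_v=-1+\mathbf 1_v/\pi_v$. Hence

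$$M_v(t)=h_v(X_t)-h_v(X_0)+t-L_v(t)\tag{2}$$

is a martingale. Its predictable variation grows at a bounded rate, so optional stopping applies at integrable stopping times. In particular,

$$\mathbb E_vL_v(T_{v'})=\kappa(v,v').\tag{3}$$

A transition $e=(x,y)$ moves the vector $M$ by $\xi(e)$, where $\xi_v(e)=h_v(y)-h_v(x)$. The limiting covariance of $t^{-1/2}(t-L_v(t))_v$ is

$$\mathbf U=\sum_x\mathbf U_x,\qquad \mathbf U_x=\sum_{e=(x,y)}w_e\,\xi(e)\xi(e)^T.$$

Let $\eta\sim\mathcal N(0,\mathbf U)$ and $\Gamma=\mathbb E\max_v\eta_v$.

**Lemma 2.1.** *For all $v,v'\in V$:*

1. $\sum_ew_e\xi_v(e)=0$.
2. $\mathbb E(\eta_v-\eta_{v'})^2=\sum_ew_e(\xi_v(e)-\xi_{v'}(e))^2=2\kappa(v,v')$.
3. *The function $h_v-h_{v'}$ has oscillation at most $\kappa(v,v')$. In particular, $|\xi_v(e)-\xi_{v'}(e)|\le\kappa(v,v')$.*

**Model Description:** We use the standard random time-change construction [8, Ch. 6]. Take independent Poisson processes $N_e$ with rates $w_e$. The chain stays at $x$ until $L_x$ reaches the next jump of some $N_{(x,y)}$, and then moves to $y$. Agent $x$ owns the centered Lévy process

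$$Y^x(s)=\sum_{e=(x,y)}\xi(e)\,(N_e(s)-w_es).$$

These processes are independent, and $Y^x(s)$ has covariance $s\mathbf U_x$. Put $Y=\sum_xY^x$. Summing the jumps and compensators in (2) gives, for every $s$,

$$M(t)=\sum_xY^x(L_x(t))=\underbrace{Y(s)}_{\text{common clock}}+\underbrace{\sum_x\big[Y^x(L_x(t))-Y^x(s)\big]}_{\text{consensus error}}.\tag{4}$$

For general state spaces we assume the following.

**Assumption 2.2 (Regularity of the potential kernel).** *$X$ is a Borel right process on a locally compact separable metric space $S$. Every point $y$ is regular for itself and has a local time $\ell^y$. The kernel $u(x,y)=\mathbb E_x\int_0^\infty e^{-t}\,d\ell^y_t$ is finite, positive and jointly continuous.*

The process may be recurrent or transient, and no dual process is required. Fix $o\in S$. Dividing $\ell^y$ by $u(o,y)$, we arrange that $u(o,\cdot)\equiv1$, and we then define $\kappa$ by (1). This normalization does not affect continuity of the local times. It changes (1) only by locally bounded factors, because (1) is the sum of the nonnegative terms $u(x,x)-u(y,x)$ and $u(y,y)-u(x,y)$.

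## 3 Analysis of State Clocks

**The Slowest Agent:** For a finite chain and $s>0$, define

$$\sigma_s=\inf\{t:\min_vL_v(t)\ge s\},\qquad F_s(A)=\mathbb E\max_{v\in A}Y_v(s).$$

**Lemma 3.1.** *For every initial law, $\mathbb E[M(\sigma_s)\mid Y(s)]=Y(s)$. Consequently, for every state $v_0$,*

$$F_s(V)\le\mathbb EL_{v_0}(\sigma_s)-s+\Delta^2.\tag{5}$$

The left side of (5) involves only independent Poisson variables. Comparing it with $\eta$ gives our main estimate. The lemmas above are proved in Appendix B, and the next theorem in Appendix C.

**Theorem 3.2.** *There are universal constants $C,\varepsilon_0>0$ such that, for every finite irreducible chain and every $s>0$:*

1. *If the right side $D$ of (5) is at most $\varepsilon_0s$, then $\Gamma\le C(D/\sqrt s+\Delta)$.*
2. *If $\max_x\mathbb E_x\sigma_s\le Ks$, then $\Gamma^2\le CK^9s$.*

**Continuity of Local Times:** The constants do not depend on $|V|$. We can therefore apply part 1 uniformly to all finite subsets of a small ball in $S$.

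**Theorem 3.3.** *Under Assumption 2.2, there is a centered Gaussian process $G$ on $S$ with $G_o=0$ and $\mathbb E(G_x-G_y)^2=\kappa(x,y)$. The following are equivalent:*

- *(a) Under every $\mathbb P_x$, the local times have a jointly continuous version on $[0,\infty)\times S$.*
- *(b) They have such a version under $\mathbb P_o$.*
- *(c) $G$ has a continuous version.*

The new implication is (b)⇒(c). The implication (c)⇒(a) is essentially due to [7], and we prove it in Appendix E to cover our exact hypotheses.

**Blanket Times:** For a finite chain and $\delta\in(0,1)$, let

$$\tau_\delta=\inf\{t>0:\min_vL_v(t)\ge\delta t\},\qquad \tau^*_\delta=\inf\{t>0:\min_vL_v(t)\ge\delta\max_vL_v(t)\}.$$

The blanket time and strong blanket time are $t_{\rm bl}(\delta)=\max_x\mathbb E_x\tau_\delta$ and $t^*_{\rm bl}(\delta)=\max_x\mathbb E_x\tau^*_\delta$.

**Theorem 3.4.** *Every finite irreducible continuous-time chain satisfies*

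$$c\,\delta^8\,\Gamma^2\le t_{\rm bl}(\delta)\le t^*_{\rm bl}(\delta)\le C(1-\delta)^{-2}\,\Gamma^2.$$

The proof is in Appendix D. By Lemma 2.1, $\Gamma$ depends only on commute times. Thus commute times determine the order of the blanket time, however asymmetric the hitting times are.

**Impact of Efficiency Ordering:** In [9], a smaller asymptotic covariance improves an asymptotic error. Here it also yields non-asymptotic and pathwise comparisons.

**Corollary 3.5.**

1. *If two chains on $V$ satisfy $\mathbf U'\preceq\mathbf U$, or merely $\kappa'\le\kappa$, then $t'_{\rm bl}(\delta)\le C\delta^{-8}(1-\delta)^{-2}t_{\rm bl}(\delta)$.*
2. *Suppose two processes on $S$ satisfy Assumption 2.2, and on each compact set $\kappa'$ is at most a constant times $\kappa$. If the unprimed process has jointly continuous local times, so does the primed one.*

*Proof.* The Sudakov–Fernique inequality compares the expected Gaussian suprema. Part 1 then follows from Theorem 3.4. For part 2, apply this comparison on shrinking balls, and use (T5) of Appendix A and Theorem 3.3. ∎

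**Remark.** Expression (1) is unchanged when $u$ is transposed. Hence, for two dual processes satisfying Assumption 2.2, either both have jointly continuous local times or neither does.

## 4 Example

Let the chain rotate in one direction around an $n$-cycle at rate one. All commute times between distinct states equal $n$, so $\Gamma^2\asymp n\log n$.

Write $N_v$ for the Poisson process of the edge leaving $v$. Then $Y_v(s)=nN_v(s)-\sum_xN_x(s)$. State $v$ needs $N_v(s)+1$ visits to reach level $s$, so $\sigma_s$ takes about $\max_vN_v(s)$ laps. This is the quantity that (5) detects.

The blanket time has order $n\log n$, while the expected cover time is $n-1$. The cover time part of [5] therefore fails without reversibility. Continuous time is also needed, since the deterministic discrete-time rotation blankets the cycle in $n$ steps.

## 5 Conclusion

We separated the martingale from the Poisson equation into independent agents on a common clock and a consensus error. Stopping when the slowest clock reaches the common level makes this error conditionally centered. As a result, the CLT covariance determines both continuity of local times and the order of blanket times, without symmetry.

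## Appendix A: Results Used from the Literature

For a finite metric space $(A,d)$, let

$$\gamma_2(A)=\inf\max_v\sum_{n\ge0}2^{n/2}d(v,A_n),$$

where the infimum is over sets $A_n\subset A$ with $|A_0|=1$ and $|A_n|\le2^{2^n}$.

**(T1) Majorizing measures and Sudakov minoration [22, Ch. 2].** If a centered Gaussian vector has increment variance $2d^2$, its expected maximum over $A$ lies between $c\gamma_2(A)$ and $C\gamma_2(A)$. Over $m$ points at mutual distance at least $a$, the expected maximum is at least $c_0a\sqrt{\log m}$.

**(T2) Growth theorem [22, §§2.8–2.9].** Let $F\ge0$ be nondecreasing on nonempty subsets of $V$. Let $r\ge16$ be an integer and let $\alpha>0$. Suppose that

$$F\Big(\bigcup_{i\le m}H_i\Big)\ge\alpha a\sqrt{\log m}+\min_iF(H_i)$$

whenever $m=2^{2^n}$ with $n\ge1$, $a>0$, the points $v_1,\dots,v_m$ have mutual distances in $[a,2ar]$, and $\emptyset\ne H_i\subset B(v_i,2a/r)$. Then $\gamma_2(V)\le Cr(F(V)/\alpha+\Delta)$.

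**(T3) Lower tail of a supremum [11].** Let $Z=\max_f\sum_if(Z_i)$, where the $Z_i$ are finitely many i.i.d. variables. Here $f$ ranges over a finite class of centered functions with $|f|\le b$, and each sum has variance at most $\nu$. Then

$$\mathbb P(Z\le\mathbb EZ-z)\le\exp\Big(-\frac{z^2}{2\nu+4b\,\mathbb EZ+3bz}\Big).$$

**(T4) Martingale Bernstein inequality [21, App. B].** Let $M$ be a martingale starting at zero, with jumps at most $b$ in absolute value and predictable variation at most $\nu$. Then $\mathbb P(\sup_t|M(t)|>\sqrt{2\nu z}+bz)\le2e^{-z}$.

**(T5) Gaussian continuity [16, §5.3; 13, Ch. 3].** Consider a separable centered Gaussian process with continuous covariance on a separable metric space. If it is a.s. continuous at each fixed point, then it is a.s. continuous everywhere (Itô–Nisio). In that case its supremum on a compact set is integrable, and the covering numbers of that set in the canonical metric satisfy $r\sqrt{\log N(r)}\to0$ as $r\to0$.

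## Appendix B: Proofs of Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* Part 1 is the identity $\pi Qh_v=0$.

Put $f=h_v-h_{v'}$, so that $Qf=\mathbf 1_v/\pi_v-\mathbf 1_{v'}/\pi_{v'}$. Since $\pi Q(f^2)=0$,

$$\sum_{e=(x,y)}w_e(f(y)-f(x))^2=-2\sum_x\pi_xf(x)Qf(x)=2(f(v')-f(v))=2\kappa(v,v').$$

This is part 2. The triangle inequality for hitting times gives $-h_{v'}(v)\le f\le h_v(v')$, which proves part 3. ∎

*Proof of Lemma 3.1.* The first claim is an instance of multiparameter optional sampling [12]. We give a direct proof.

Fix $x$. Let $\mathcal H_r$ be generated by $X_0$, the entire Poisson processes of all other agents, and the processes of agent $x$ on $[0,r]$. The path of the chain up to $\theta_r=\inf\{t:L_x(t)>r\}$ is $\mathcal H_r$-measurable. Moreover,

$$\{L_x(\sigma_s)\le r\}=\{\min_vL_v(\theta_r)\ge s\}.$$

Thus $L_x(\sigma_s)$ is an $(\mathcal H_r)$-stopping time. It is at least $s$, and it is integrable because the chain is finite and irreducible.

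The process $Y^x$ is an $(\mathcal H_r)$-martingale with linear predictable variation. Optional stopping gives

$$\mathbb E[Y^x(L_x(\sigma_s))-Y^x(s)\mid\mathcal H_s]=0.$$

For every $x$, the vector $Y(s)$ is $\mathcal H_s$-measurable. Summing over $x$ in (4) proves the first claim.

By (2) and Lemma 2.1(3),

$$\max_v(M_v-M_{v_0})(\sigma_s)\le L_{v_0}(\sigma_s)-s+\Delta^2.$$

Conditional Jensen's inequality and $\mathbb EY_{v_0}(s)=0$ now give (5). ∎

## Appendix C: Proof of Theorem 3.2

Let $\Psi$ be the supremum of $a\sqrt{\log m}$ over all sets of $m\ge2$ states at mutual $d$-distance at least $a$. By (T1), $\Psi\le C\Gamma$. Since $Y$ has stationary increments,

$$F_{ks}(V)\le kF_s(V)\qquad(k\in\mathbb N).\tag{6}$$

### C.1 The common-clock field

**Lemma C.1.** *There is a universal $C_0$ with the following property. If $K\ge1$, $F_s(V)\le Ks$ and $s\ge C_0K^4\Psi^2$, then*

$$\Gamma\le C\sqrt K\,\big(F_s(V)/\sqrt s+\Delta\big).$$

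*Proof.* We follow Talagrand's scheme of combining minoration with concentration, and verify (T2) for $F_s$. Take $r=\lceil C_1\sqrt K\rceil$, where $C_1\ge16$ is chosen below.

Let $m,a,v_i,H_i$ be as in (T2), so that $a^2\log m\le\Psi^2$. Put $Z_i=\max_{v\in H_i}(Y_v(s)-Y_{v_i}(s))$. Then $\mathbb EZ_i=F_s(H_i)\in[0,Ks]$, and

$$F_s\Big(\bigcup_iH_i\Big)\ge\mathbb E\max_iY_{v_i}(s)+\min_iF_s(H_i)-\mathbb E\max_i(\mathbb EZ_i-Z_i).\tag{7}$$

*Step 1: the last term of (7).* Put $b'=4a^2/r^2$. For $v\in H_i$, Lemma 2.1 shows that $Y_v-Y_{v_i}$ has jumps at most $b'$ in absolute value, and variance at most $2sb'$ at time $s$.

For large $J$, take $J$ independent vectors, each equal to $\xi(e)$ with probability $sw_e/J$ and to zero otherwise. They are centered by Lemma 2.1(1). Their sum has covariance $s\mathbf U$ and converges in law to $Y(s)$. The expected maxima converge too, so (T3) passes to the limit:

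$$\mathbb P(\mathbb EZ_i-Z_i>z)\le\exp\Big(-\frac{z^2}{8Ksb'+3b'z}\Big).$$

Take a union bound, integrate, and use $b'\log m\le s$. This gives

$$\mathbb E\max_i(\mathbb EZ_i-Z_i)\le C\big(\sqrt{Ksb'\log m}+b'\log m\big)\le\frac{C\sqrt K}{r}\,a\sqrt{s\log m}.$$

Choose $C_1$ so that this is at most $(c_0/4)a\sqrt{s\log m}$.

*Step 2: the first term of (7).* We use Lindeberg interpolation with a soft maximum, as in [3]. Put

$$b=4a^2r^2,\qquad \beta=\Big(\frac{\log m}{sb^2}\Big)^{1/3},\qquad \Phi(y)=\beta^{-1}\log\sum_ie^{\beta y_{v_i}}.$$

For large $C_0$, we have $\beta b=(b\log m/s)^{1/3}\le1$.

Let $p_i(y)\propto e^{\beta y_{v_i}}$ be the Gibbs weights. For $\xi=\xi(e)$, the derivative $\partial_\xi^3\Phi(y)$ is $\beta^2$ times the third central moment of $(\xi_{v_i})_i$ under $p(y)$. These numbers have oscillation at most $b$. Also $p_i(y+\theta\xi)\le3p_i(y)$ for $\theta\in[0,1]$. Therefore

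$$\sup_{\theta\in[0,1]}|\partial^3_\xi\Phi(y+\theta\xi)|\le3\beta^2b\sum_ip_i(y)(\xi_{v_i}-\xi_{v_1})^2.$$

By Lemma 2.1(2), the sum of the right side against the weights $w_e$ is at most $6\beta^2b^2$.

Take $\eta$ independent of $Y$, and set $W_\rho=Y(\rho)+\sqrt{s-\rho}\,\eta$. For $0<\rho<s$,

$$\frac{d}{d\rho}\mathbb E\Phi(W_\rho)=\sum_ew_e\,\mathbb E\Big[\Phi(W_\rho+\xi(e))-\Phi(W_\rho)-\partial_{\xi(e)}\Phi(W_\rho)-\tfrac12\partial^2_{\xi(e)}\Phi(W_\rho)\Big].$$

By Taylor's theorem, this has absolute value at most $\beta^2b^2$. Since $0\le\Phi(y)-\max_iy_{v_i}\le\beta^{-1}\log m$, (T1) gives

$$\begin{aligned}\mathbb E\max_iY_{v_i}(s)&\ge c_0a\sqrt{s\log m}-\beta^{-1}\log m-s\beta^2b^2\\&\ge a\sqrt{s\log m}\,\Big[c_0-C\big(r^8\Psi^2/s\big)^{1/6}\Big].\end{aligned}$$

Choose $C_0$ so that the bracket is at least $c_0/2$.

Now (7) verifies (T2) with $\alpha=c_0\sqrt s/4$. The lemma follows from (T2) and (T1). ∎

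### C.2 Proof of part 1

Choose $C_2$ so that $C_2\Gamma^2\ge C_0\Psi^2$ for every chain. Let $k$ be the least positive integer with $ks\ge C_2\Gamma^2$. If $\varepsilon_0\le1$, then (5) and (6) give $F_{ks}(V)\le kD\le ks$. Lemma C.1 with $K=1$ yields

$$\Gamma\le C_3\big(D\sqrt{k/s}+\Delta\big).$$

If $k=1$, we are done. Otherwise $k\le2C_2\Gamma^2/s$, so

$$\Gamma\le C_3\sqrt{2C_2}\,\varepsilon_0\Gamma+C_3\Delta.$$

For small $\varepsilon_0$, this gives $\Gamma\le2C_3\Delta$. ∎

### C.3 Proof of part 2

Assume $\max_x\mathbb E_x\sigma_s\le Ks$. The time $\sigma_s$ is at least $s$ and at least every hitting time. Together with (2), this gives

$$K\ge1,\qquad \Delta^2\le2Ks,\qquad \mathbb E_xL_v(\sigma_s)\le\mathbb E_x\sigma_s+t_{\rm hit}\le2Ks.\tag{8}$$

**Lemma C.2.** *Under this assumption, $\Psi^2\le CK^2s$.*

*Proof.* Let $A$ consist of $m$ states at mutual distance at least $a$. By (8), we may assume $m\ge4$.

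Watch the chain only on $A$, measuring time by $\sum_{v\in A}\pi(v\mid A)L_v$. This trace chain has stationary law $\pi(\cdot\mid A)$ and the same clocks. By (3), it also has the same commute times. Write $w^A$ for its weights and $w^A_v=\sum_yw^A_{(v,y)}$. Measured by $L_v$, its successive sojourns at $v$ are exponential with rate $w^A_v$. All sojourns are mutually independent and independent of its jump chain.

*Step 1: many states have long sojourns.* We use an inequality of Foster type, known from [6, 23]. Let $R$ be effective resistance on $A$ for the conductances $(w^A_{(x,y)}+w^A_{(y,x)})/2$.

For the trace chain, the function $f$ in the proof of Lemma 2.1 has energy $\kappa(v,v')$ and satisfies $f(v')-f(v)=\kappa(v,v')$. The Dirichlet principle therefore gives $\kappa\le R$. By Foster's identity [14],

$$a^2\sum_vw^A_v\le\sum_{x\ne y}w^A_{(x,y)}R(x,y)=2(m-1).$$

Fix $v_0\in A$. The set $A'=\{v\in A\setminus\{v_0\}:w^A_v\le4/a^2\}$ has at least $m/2-1\ge m/4$ elements. By (3), $1/w^A_v\le\kappa(v,v_0)\le2Ks$. Hence

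$$\lambda_v:=sw^A_v\in\big[1/(2K),\,4s/a^2\big]\qquad(v\in A').$$

*Step 2: among many such states, one lags.* Start at $v_0$ and let $\theta=\inf\{t:L_{v_0}(t)>8Ks\}$. By (8), $\mathbb P(\sigma_s>\theta)\le1/4$.

Let $n_v$ count the sojourns at $v\in A'$ before $\theta$. These counts depend only on the jump chain and the sojourns at $v_0$. Since $X_\theta=v_0$, optional stopping of $M_v-M_{v_0}$ gives $\mathbb EL_v(\theta)=8Ks$. Thus $\mathbb En_v=8K\lambda_v$.

Put $k_v=\lceil32K\lambda_v\rceil\le34K\lambda_v$. Call $v$ *lagging* if its first $k_v$ sojourns sum to less than $s$. These events are mutually independent and independent of the counts. Each has probability

$$\mathbb P(\mathrm{Poisson}(\lambda_v)\ge k_v)\ge e^{-\lambda_v}(\lambda_v/k_v)^{k_v}\ge e^{-CK^2s/a^2}=:p.$$

Let $v_*$ be the first lagging state in a fixed order, if one exists. By independence and Markov's inequality, the event that it exists and $n_{v_*}>k_{v_*}$ has probability at most $1/4$. If it exists and $n_{v_*}\le k_{v_*}$, then $L_{v_*}(\theta)<s$, and so $\sigma_s>\theta$.

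A lagging state therefore exists with probability at most $1/2$. It follows that $(1-p)^{m/4}\ge1/2$, and so $pm\le4\log2$. Since $a^2\le2Ks$, we conclude that $a^2\log m\le CK^2s$. ∎

By (5), (6) and (8), $F_{ks}(V)\le4K\cdot ks$ for every $k$. Take $k=\lceil CK^6\rceil$. Lemma C.2 allows us to apply Lemma C.1 at time $ks$ with parameter $4K$. Hence

$$\Gamma\le C\sqrt K\big(K\sqrt{ks}+\sqrt{Ks}\big)\le CK^{9/2}\sqrt s.\qquad∎$$

## Appendix D: Proof of Theorem 3.4

The middle inequality holds because $\max_vL_v(t)\ge t$.

### D.1 Upper bound

This direction is a standard chaining argument; compare [7, 10]. Let $\zeta_s=\inf\{t:\max_vL_v(t)\ge s\}$, and note that $\zeta_s\le s$.

**Lemma D.1.** *Let $A\subset V$, $z\ge1$ and $g=\gamma_2(A)+\sqrt z\operatorname{diam}(A)$. From any initial law, with probability at least $1-e^{-z}$,*

$$\sup_{t\le\zeta_s}\max_{v,v'\in A}|L_v(t)-L_{v'}(t)|\le C(g\sqrt s+g^2).$$

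*Proof.* Up to $\zeta_s$, the martingale $M_v-M_{v'}$ has jumps at most $\kappa(v,v')$ and predictable variation at most $2s\kappa(v,v')$. By (T4), (2) and Lemma 2.1(3), for $y\ge1$,

$$\mathbb P\Big(\sup_{t\le\zeta_s}|L_v-L_{v'}|>2\sqrt{sy}\,d(v,v')+2y\,d(v,v')^2\Big)\le2e^{-y}.\tag{9}$$

Take optimal sets $A_n$ for $\gamma_2(A)$, with $A_n=A$ eventually. Let $n_0$ be the least integer with $2^{n_0}\ge z$. Join a fixed point of $A$ to each $v$ through nearest points to $v$ in $A_{n_0},A_{n_0+1},\dots$.

There are at most $2^{2^{n+1}}$ links at level $n$. Apply (9) to each with $y_n=2^{n+3}$. The total failure probability is at most $e^{-z}$.

Along each chain, the link lengths $d_n$ satisfy $\sum_n\sqrt{y_n}\,d_n\le Cg$, and hence $\sum_ny_nd_n^2\le Cg^2$. Summing the bounds proves the lemma. ∎

For $A=V$, (T1) gives $g^2\le Cz\Gamma^2$. Take $s=Cz\Gamma^2/(1-\delta)^2$ with $C$ large. With probability at least $1-e^{-z}$, all clocks lie in $[\delta s,s]$ at time $\zeta_s$, so $\tau^*_\delta\le s$. Integrating over $z\ge1$ proves the upper bound.

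### D.2 Lower bound

Put $B=t_{\rm bl}(\delta)$, and choose $x,y$ with $h_y(x)=t_{\rm hit}$. The Markov property gives $t_{\rm hit}\le t+t_{\rm hit}\mathbb P_x(T_y>t)$, so $\mathbb P_x(T_y>t_{\rm hit}/2)\ge1/2$. Since $\tau_\delta\ge T_y$, Markov's inequality yields

$$\mathbb P_x(t_{\rm hit}/2<\tau_\delta\le4B)\ge1/4.$$

Because $\sum_j1/(8j^2)<1/4$, there is $j\ge1$ such that $\theta=2^{2-j}B$ satisfies

$$t_{\rm hit}\le4\theta,\qquad \mathbb P_x(\theta<\tau_\delta\le2\theta)\ge1/(8j^2).$$

From any state, repeat the following trial: wait until the chain hits $x$, then run it for time $2\theta$. Each trial has conditional mean length at most $6\theta$. With conditional probability at least $1/(8j^2)$, it adds at least $\delta\theta$ to every clock. Hence $\max_v\mathbb E_v\sigma_{\delta\theta}\le48j^2\theta$.

Theorem 3.2(2), with $s=\delta\theta$ and $K=48j^2/\delta$, gives

$$\Gamma^2\le C\delta^{-8}j^{18}2^{-j}B\le C\delta^{-8}B.\qquad∎$$

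## Appendix E: Proof of Theorem 3.3

### E.1 Reduction to finite chains

Restart $X$ at $o$ at the times of an independent rate-one Poisson process. If $X$ dies, it waits at the cemetery until the next restart. The result $\hat X$ is a right process [19; 20, §14]. Let $\hat\ell^y$ be its accumulated local times.

Each cycle started at $o$ has mean length one and adds mean $u(o,y)=1$ to $\hat\ell^y$. Thus $\hat\ell^y_t/t\to1$ almost surely.

**Lemma E.1.** *Let $A\subset S$ be finite with $|A|\ge2$, and put $I_t=|A|^{-1}\sum_{y\in A}\hat\ell^y_t$. The time change of $\hat X$ by the right-continuous inverse of $I$ is an irreducible continuous-time chain on $A$. Its clocks satisfy $L_y(I_t)=\hat\ell^y_t$, and its commute times are given by (1).*

*Proof.* The continuous additive functional $I$ has fine support $A$. The time change is therefore a right process on $A$ [20, §65], and hence a continuous-time chain.

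By time $I_t$, this chain has spent time $\hat\ell^y_t/|A|$ at $y$. From every initial state, each occupation fraction thus tends to $1/|A|$. This proves irreducibility, uniformity of $\pi$, and the formula for the clocks.

The strong Markov property shows that a cycle started at $z$ hits $y$ with probability $u(z,y)/u(y,y)$. Its mean local time at $x$, before it hits $y$ or ends, is $u(z,x)-u(z,y)u(y,x)/u(y,y)$.

Starting from $x$, the expected number of restarts before $T_y$ is consequently $u(y,y)-u(x,y)$. By (3), the commute time equals

$$u(x,x)-\frac{u(x,y)u(y,x)}{u(y,y)}+\big(u(y,y)-u(x,y)\big)\Big(1-\frac{u(y,x)}{u(y,y)}\Big),$$

which simplifies to (1). ∎

For finite sets $A\ni o$, the vectors $((\eta_y-\eta_o)/\sqrt2)_{y\in A}$ have consistent laws by Lemma 2.1(2). Kolmogorov's extension theorem gives $G$. Its covariance is continuous, and we take a separable version. The chain on any finite $A$ has $\Gamma=\sqrt2\,\mathbb E\max_AG$.

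The implication (a)⇒(b) is immediate.

### E.2 Necessity: (b)⇒(c)

Start $\hat X$ at $o$ and use the jointly continuous version in each cycle. Fix $x\in S$, and let $B_k$ be the ball of radius $1/k$ about $x$ in the metric of $S$. Set

$$\varsigma_k=\inf\{t:\inf_{y\in B_k}\hat\ell^y_t\ge1\}.$$

We claim that

$$\mathbb E\,\hat\ell^x_{\varsigma_k}\to1.\tag{10}$$

The times $\varsigma_k$ are nonincreasing in $k$. When $\hat\ell^x$ first reaches $1+\varepsilon$, continuity gives $\inf_{y\in B_k}\hat\ell^y\ge1$ for all large $k$. Hence $\hat\ell^x_{\varsigma_k}\downarrow1$ almost surely.

For domination, note that a cycle gives $x$ positive local time with positive probability. By continuity, there are $k_0$ and $\rho>0$ such that, with positive probability, a cycle adds at least $\rho$ throughout $B_{k_0}$. The number $J$ of cycles needed to collect $\lceil1/\rho\rceil$ such cycles has finite mean. Wald's identity gives $\mathbb E\hat\ell^x_{\varsigma_{k_0}}\le\mathbb EJ<\infty$. This proves (10).

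Put $\Delta_k^2=\sup_{B_k\times B_k}\kappa$ and $D_k=\mathbb E\hat\ell^x_{\varsigma_k}-1+\Delta_k^2$. Both tend to zero.

For every finite $A$ with $x\in A\subset B_k$, the chain of Lemma E.1 satisfies $L_x(\sigma_1)\le\hat\ell^x_{\varsigma_k}$. Once $D_k\le\varepsilon_0$, Theorem 3.2(1) gives

$$\mathbb E\max_{y\in A}(G_y-G_x)\le C(D_k+\Delta_k),$$

uniformly in $A$. By separability and the symmetry $G\overset{d}{=}-G$,

$$\mathbb E\sup_{y\in B_k}|G_y-G_x|\to0.$$

Thus $G$ is a.s. continuous at each fixed $x$. By (T5), it is a.s. continuous on $S$. ∎

### E.3 Sufficiency: (c)⇒(a)

Fix an initial point, a compact set $S_0\subset S$, a nonempty countable set $S_1\subset S_0$, and a time $T$. The metric $d=\sqrt\kappa$ is continuous, so it induces the given topology on $S_0$. Let $N(r)$ be the covering number of $S_0$ in $d$. By (T5), as $r\to0$,

$$\omega(r):=\mathbb E\sup_{x,y\in S_0,\ d(x,y)\le r}(G_x-G_y)\to0,\qquad r\sqrt{\log N(r)}\to0.$$

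*Boundedness.* Fix $x_0\in S_1$ and $z\ge1$. Apply Lemma D.1 with $A=V$ to finite sets $V\subset S_1$ containing $x_0$. The quantity $g$ is bounded uniformly in $V$. For all large $s$, every clock therefore exceeds $s/2$ at $\zeta_s$, except with probability $e^{-z}$. Hence

$$\mathbb P\big(\max_{y\in V}\hat\ell^y_T\ge s\big)\le e^{-z}+\mathbb P\big(\hat\ell^{x_0}_T\ge s/2\big).$$

Let $V\uparrow S_1$, then $s\to\infty$, and then $z\to\infty$. This shows that $\sup_{y\in S_1}\hat\ell^y_T<\infty$ almost surely.

*Equicontinuity.* Let $r<1/e$ and cover $S_0$ by $N(r)$ balls of radius $r$. Any two points at distance at most $r$ lie together in one of the doubled balls.

For finite $V\subset S_1$, apply Lemma D.1 to its intersection with each doubled ball, taking $z=\log(N(r)/r)$. By (T1), each corresponding $g$ is at most

$$g(r)=C\big(\omega(2r)+r\sqrt{\log(N(r)/r)}\big),$$

which tends to zero. Take a union bound and let $V\uparrow S_1$. Outside an event of probability $r$, on $\{\sup_{y\in S_1}\hat\ell^y_T<s\}$ we have

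$$\sup_{t\le T}\ \sup_{x,y\in S_1,\ d(x,y)\le r}|\hat\ell^x_t-\hat\ell^y_t|\le C\big(g(r)\sqrt s+g(r)^2\big).$$

Thus $y\mapsto\hat\ell^y$ is a.s. uniformly continuous from $S_1$ to $C[0,T]$. The event of no restart before $T$ is independent of $X$ and has positive probability, so the same holds for $\ell$.

Apply this to a countable dense subset of $S$, along compact sets whose interiors exhaust $S$, and for all integers $T$. The continuous extension is jointly continuous. It is a version of the local times, because any fixed point can be added to the dense set. ∎

## Appendix F: Limitations

1. Theorem 3.3 assumes a positive, continuous kernel, so all points communicate. It characterizes continuity of local times and does not address their local boundedness.
2. The powers $K^9$ and $\delta^8$ are not optimized, and we do not identify leading constants for blanket times.
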